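# Self-Enforcing Alliances in Robust Newsvendor Games: Tight Bounds under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust newsvendor games of Doan and Nguyen, a coalition may threaten to leave with any ordering quantity, even one that it could not sustain itself. We admit only self-enforcing orders as threats and ask how large a stable alliance can then be. Demands are positive and uniformly bounded, their variances are bounded away from zero, and any $k$ of them are known to be independent. Among $N$ retailers, the alliance size that can be guaranteed is two for $k=1$ and of order $\sqrt N$ for $k=2,3$. For fixed $k\ge4$ and large $N$, it is a fraction $1-\Theta(1/k)$ of $N$. One example with two-point demands shows that all three bounds are tight. For $k=2$, its stable alliance sizes are exactly $1,2,3,4$ and the doubly exponential sequence $15,63,1023,262143,\dots$. For identical retailers with any discrete distribution satisfying our assumptions, any prices and any fixed $k\ge2$, the stable sizes form an infinite set of density zero.

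*Key words:* cooperative games; newsvendor games; Fréchet classes; credible coalitions; limited independence

## 1. Introduction

Pooling the inventories of $N$ comparable retailers with independent demands reduces their expected mismatch cost from order $N$ to order $\sqrt N$ (Eppen [4]). If the joint demand distribution is known, the resulting profit can be shared so that no group wants to leave (Müller et al. [11]).

Doan and Nguyen [3] study what happens when only some marginal distributions are known. They prove that two retailers can always cooperate, and that a core solution exists if all $(N-1)$-dimensional marginals are known. They also prove that the core is generally empty if the known marginals partition the retailers into three or more blocks. They note that their break-away incentive is conservative and propose generalizing it as a research direction.

One source of this conservativeness is that a departing coalition is never tested for stability. It may choose an order suited to one favorable distribution, although under another distribution that order would drive its own members away. We remove these threats and determine how far the existence results improve. Pairwise information then supports arbitrarily large alliances, but the sizes at which it does so can be extremely sparse.

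### 1.1. Contributions and paper outline

We call a coalition *viable* if it has an order and profit shares that withstand every subcoalition using a self-enforcing order. As in [3], a threat succeeds if it raises the subcoalition's total profit under at least one admissible distribution. Section 2 gives the recursive definition. Our results assume $k$-wise independent demands in $(0,b]$ with variances at least one.

(1) In Section 3.1, we show that every population of $N$ retailers, not necessarily identical, contains a viable coalition of size $\Omega(\sqrt N)$ if $k\ge2$. If $k\ge4$, it contains one of size $\Omega(N)$ that omits only $O(N/k+\sqrt N)$ retailers.

(2) In Section 3.2, we show with one example that these guarantees are tight, and we find all its viable sizes for $k=2$. We also bound the mismatch cost of the best partition into viable coalitions. The table gives the worst-case orders for fixed $k$ and large $N$. The example attains them for infinitely many $N$.

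| Known independence | Largest viable coalition | Mismatch cost of best partition |
|---|---|---|
| $k=1$ | $2$ | $\Theta(N)$ |
| $k=2,3$ | $\Theta(\sqrt N)$ | $\Theta(N^{3/4})$ |
| $k\ge4$ | $(1-\Theta(1/k))N$ | $\Theta(\sqrt N)$ |

(3) In Section 3.3, we show that sparsity is not special to the example. For identical retailers with discrete demands, any prices and any fixed $k\ge2$, only $O(\sqrt M)$ sizes up to $M$ are viable.

### 1.2. Related Literature and Modeling Choices

The model, the proportional allocation rule and the realization-based comparison of payoffs are those of [3]. Their Theorem 2 guarantees stable coalitions of size $k+1$ when all $k$-dimensional marginals are known. Pantazis et al. [12] study a distributionally robust core for Wasserstein ambiguity sets. Grabisch and Lorenzini [7] survey cooperative games under uncertainty.

The recursive credibility requirement is due to Ray [15], who proves that it leaves the core of a game in characteristic function form unchanged. Our example shows that the analogous statement fails in robust newsvendor games. Genicot and Ray [5] apply the requirement to informal insurance, where stable groups turn out to have bounded size. Ray and Vohra [16] obtain full cooperation along a sparse sequence of population sizes in a public goods model with externalities. Habis and Herings [8] study credible deviations in games whose state is revealed over time. To our knowledge, the sizes of credible coalitions under Fréchet ambiguity have not been studied.

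Our probabilistic tools come from the literature on limited independence. We use Berger's fourth moment method [2] and Fourier smoothing in the manner of Kane et al. [9]. Benjamini et al. [1] connect $k$-wise independence with the classical moment problem, which is the idea behind Lemma 7. The three-point distribution used for even sizes in Lemma 6 appears in Pass and Spektor [13].

## 2. Framework for Self-Enforcing Alliances

### 2.1. Robust Newsvendor Games

Let $\mathcal N$ be a set of $N$ retailers with unit cost $c$ and unit price $p$, where $0<c<p$. Put $\gamma=\min\{c,p-c\}$. Retailer $i$ has demand $\tilde d_i$ with known distribution, mean $\mu_i$ and variance $\sigma_i^2$.

**Assumption 1.** *For every $i$, we have $0<\tilde d_i\le b$ almost surely and $\sigma_i^2\ge1$.*

This assumption holds throughout. Any positive lower bound on the variances can be made equal to one by a change of units. Unless stated otherwise, $K$ denotes a positive constant that depends only on $p,c,b$ and may change between occurrences.

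For a vector $\boldsymbol x$, write $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. Also write $\sigma_{\mathcal S}^2=\sum_{i\in\mathcal S}\sigma_i^2$, so that $|\mathcal S|\le\sigma_{\mathcal S}^2\le b^2|\mathcal S|$.

The ambiguity set $\mathcal P_k$ consists of all joint distributions with the given individual marginals under which any $k$ or fewer demands are independent. For $k<N$, it is the Fréchet class of the cover by all $k$-subsets with product marginals. Every $k$-wise independent distribution on a coalition extends to a member of $\mathcal P_k$ by making the other demands independent.

If $\mathcal S$ orders $y$, its expected profit under $P$ is
$$v_P(y,\mathcal S)=\mathbb E_P\big[p\min\{\tilde d(\mathcal S),y\}-cy\big]=(p-c)\mu(\mathcal S)-C_P(y,\mathcal S).\tag{1}$$
Here $C_P(y,\mathcal S)=\mathbb E_P\,\ell(\tilde d(\mathcal S)-y)$ is the *mismatch cost*, with
$$\ell(x)=(p-c)x^++c(-x)^+=\tfrac p2|x|+\big(\tfrac p2-c\big)x.\tag{2}$$
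The function $\ell$ is convex and $p$-Lipschitz, and $\gamma|x|\le\ell(x)\le p|x|$.

A *decision* of $\mathcal S$ is an order $y$ together with shares $\boldsymbol z$ satisfying $z(\mathcal S)=1$. Member $i$ receives $z_iv_P(y,\mathcal S)$. By Lemmas 1 and 3 of [3], the decision is in the core of the game on $\mathcal S$ exactly when
$$z(\mathcal T)\,v_P(y,\mathcal S)\ge v_P(\hat y,\mathcal T)\tag{3}$$
for all nonempty $\mathcal T\subsetneq\mathcal S$, all orders $\hat y$ and all $P\in\mathcal P_k$.

### 2.2. Self-Enforcing Decisions

We change only the set of orders available to a departing coalition.

**Definition 1.** A decision of a single retailer is *self-enforcing* if its order is optimal. For $|\mathcal S|\ge2$, a decision of $\mathcal S$ is *self-enforcing* if (3) holds for all nonempty $\mathcal T\subsetneq\mathcal S$, all $\hat y\in\mathcal Y^*(\mathcal T)$ and all $P\in\mathcal P_k$. Here $\mathcal Y^*(\mathcal T)$ is the set of orders occurring in self-enforcing decisions of $\mathcal T$. A coalition $\mathcal S$ is *viable* if $\mathcal Y^*(\mathcal S)\ne\emptyset$.

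Each retailer earns a positive profit alone, by Assumption 1. Summing (3) over singletons shows that a self-enforcing decision has positive profit under every $P$. Its order and shares are therefore positive, and we may let orders range over $\mathbb R$.

**Remark 1.** Every core decision is self-enforcing. If the joint distribution is known, the two notions coincide, because every coalition then has a core decision with an optimal order [11].

**Remark 2.** Definition 1 lets a departing coalition divide its gain freely. One could also require its shares to be self-enforcing and each member to gain under those shares. Theorem 1 holds for that variant with the same proof. Theorems 2 and 3 hold for it when identical retailers must receive equal shares, since the variant then reduces to (4) below. We do not claim them for that variant with unequal shares.

We use two basic properties, proved in Appendix A.

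**Lemma 1.** *If $k\ge2$ and $\mathcal S$ is viable, then some $y\in\mathcal Y^*(\mathcal S)$ satisfies $|y-\mu(\mathcal S)|\le\sqrt{p/\gamma}\,\sigma_{\mathcal S}$.*

For identical retailers with mean $\mu$, viability depends only on the size $n$ of a coalition. Write $A_n=\sum_{i\le n}(\tilde d_i-\mu)$, and let $\mathcal O_n$ be the set of *offsets* $t$ for which $n\mu+t$ is a self-enforcing order.

**Lemma 2.** *For identical retailers and $N\ge2$, we have $t\in\mathcal O_N$ if and only if*
$$\frac{\mathbb E_P\,\ell(A_N-t)}N\le\frac{\mathbb E_P\,\ell(A_n-\hat t)}n\qquad\text{for all }n<N,\ \hat t\in\mathcal O_n,\ P\in\mathcal P_k.\tag{4}$$

## 3. Viable Coalitions with $k$-Wise Independent Demands

Let $L$ be the size of the largest viable coalition in $\mathcal N$. For identical retailers we write $L(N)$. Every pair is viable by Theorem 1 of [3].

### 3.1. Existence of Large Viable Coalitions

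Define the worst-case cost of the population and the best-case cost of a coalition by
$$W=\min_y\sup_{P\in\mathcal P_k}C_P(y,\mathcal N),\qquad U(\mathcal S)=\inf_y\inf_{P\in\mathcal P_k}C_P(y,\mathcal S).$$
Suppose that the population divides $W$ in proportion to variances. Either this decision is self-enforcing, or a viable coalition can do better. This gives the following lemma.

**Lemma 3.** *If $k\ge2$ and $\sigma_{\mathcal N}>pb/\gamma$, then some viable $\mathcal S$ satisfies $U(\mathcal S)/\sigma_{\mathcal S}^2\le W/\sigma_{\mathcal N}^2$.*

It remains to show that only large coalitions can be this efficient. For large $k$, we use a normal approximation. Throughout, $G$ is a standard normal variable.

**Lemma 4.** *If $k\ge4$, then for all nonempty $\mathcal S$, all $y$ and all $P\in\mathcal P_k$,*
$$\big|C_P(y,\mathcal S)-\mathbb E\,\ell(\mu(\mathcal S)+\sigma_{\mathcal S}G-y)\big|\le K(\sigma_{\mathcal S}/k+1).$$

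**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(a) If $k\ge2$, then $L\ge\gamma\sqrt N/(pb)$.*

*(b) If $k\ge4$, then $L\ge N/K$.*

*(c) If $k\ge4$, then $L\ge N-K(N/k+\sqrt N)$.*

The proofs are in Appendix B.

### 3.2. Tightness of the Bounds

**Example 1.** Let $p=2$ and $c=1$. Each demand equals $1$ or $3$ with probability $1/2$.

**Theorem 2.** *In Example 1, the following statements hold.*

*(a) For $k=1$, the viable sizes are $1$ and $2$.*

*(b) For $k=2$, the viable sizes are exactly*
$$1,\ 2,\ 3,\ 4\qquad\text{and}\qquad 2^{2^j+2}-1\quad(j=1,2,\dots),$$
*whereas the core of [3] is empty for every $N\ge4$.*

*(c) For $k\in\{2,3\}$, if $n\ge6$ is viable, then no size in $\big(n,\,(n+1)^2/4-2\big]$ is viable.*

*(d) For each $k\ge4$, there is $n_0(k)$ such that if $n\ge n_0(k)$ is viable, then no size in $\big[n+12,\,n+n/(48k)\big)$ is viable.*

The squaring in (b) and (c) has a simple source. Pairwise independence fixes the variance of total demand, but allows almost all of it to come from a rare event. An alliance of size $n$ may therefore have a cost per member of order $1/n$, while a much larger alliance containing it has a cost per member of order $1/\sqrt N$. The threat remains effective until $N$ is of order $n^2$. The intermediate sizes are then not viable, so they cannot threaten the next viable size.

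**Corollary 1.** *Consider Example 1.*

*(a) For $k\in\{2,3\}$, we have $L(N)\le2\sqrt N$ for infinitely many $N$. The number of viable sizes up to $M$ is $\Theta(\log\log M)$.*

*(b) For $k\ge4$,*
$$1-\frac Kk\le\liminf_{N\to\infty}\frac{L(N)}N\le1-\frac1{48k+1}.$$
*For $M$ sufficiently large in terms of $k$, the number of viable sizes up to $M$ is $\Theta(k\log M)$, with absolute constants.*

To measure the effect on pooling, let $\Gamma$ be the infimum of $\sum_j\sup_PC_P(y_j,\mathcal S_j)$ over partitions of $\mathcal N$ into viable coalitions $\mathcal S_j$ and orders $y_j\in\mathcal Y^*(\mathcal S_j)$. Stability is required within each part only.

**Corollary 2.** *Under Assumption 1, we have $\Gamma\le KN$ for $k\ge1$, $\Gamma\le KN^{3/4}$ for $k\ge2$, and $\Gamma\le K\sqrt N$ for $k\ge4$. In Example 1, these orders are attained for infinitely many $N$ when $k=1$, $k\in\{2,3\}$ and $k\ge4$, respectively.*

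A central planner obtains cost $O(\sqrt N)$ from pairwise independence alone. To guarantee that order with self-enforcing alliances, $k=4$ is sufficient and $k=3$ is not.

### 3.3. Sparsity for General Demand Distributions

**Theorem 3.** *Fix $0<c<p$ and $k\ge2$. Suppose that the retailers are identical, with a demand distribution that satisfies Assumption 1 and has at least two atoms. There are $K',\delta>0$, depending on these data, such that for all sufficiently large $x$ the interval $[x,2x]$ contains*

*(a) at most $K'\sqrt x$ viable sizes, and*

*(b) an interval of length $\delta x$ with no viable size.*

Together with Theorem 1, this shows that the viable sizes form an infinite set of density zero and that $\liminf L(N)/N<1$. The proofs for Sections 3.2 and 3.3 are in Appendix C.

## 4. Conclusion

Restricting threats to self-enforcing orders allows marginals of fixed dimension to support arbitrarily large alliances. For bounded, $k$-wise independent demands, we have determined the order of the guaranteed alliance size for every $k$, with changes of regime at $k=2$ and $k=4$. Three questions remain open: whether the count in Theorem 3 can be made logarithmic, whether the $\sqrt N$ bound is tight when $p\ne2c$, and how the variant in Remark 2 behaves with unequal shares.

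## Appendix A: Proofs of the Basic Properties

### A.1. Proof of Lemma 1

The right derivative of $v_P(\cdot,\mathcal S)$ at $y$ is $p\,P(\tilde d(\mathcal S)>y)-c$. By Chebyshev's inequality, total demand lies outside the interval $\mu(\mathcal S)\pm\sqrt{p/\gamma}\,\sigma_{\mathcal S}$ with probability at most $\gamma/p$. The derivative is therefore nonnegative to the left of this interval and nonpositive to its right.

Projecting a self-enforcing order onto the interval thus lowers none of the profits $v_P$. Since the shares are positive, the decision remains self-enforcing. ∎

### A.2. Proof of Lemma 2

For a fixed order, the share vectors satisfying Definition 1 form a convex set that is invariant under permutations. If this set is nonempty, averaging shows that it contains the equal shares. Substituting $z(\mathcal T)=n/N$ and (1) into (3) gives (4). ∎

## Appendix B: Proofs for Results Related to Existence

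### B.1. Proof of Lemma 3

Ordering $\mu(\mathcal N)$ shows that $W\le p\sigma_{\mathcal N}$. Let $y$ attain $W$, and put
$$x_i=(p-c)\mu_i-W\sigma_i^2/\sigma_{\mathcal N}^2.$$
Since $\sigma_i^2\le b\mu_i$, we have $x_i\ge\mu_i(p-c-pb/\sigma_{\mathcal N})>0$. Set $\boldsymbol z=\boldsymbol x/x(\mathcal N)$. By (1), $v_P(y,\mathcal N)\ge x(\mathcal N)$ for every $P$.

If $(y,\boldsymbol z)$ is self-enforcing, take $\mathcal S=\mathcal N$. Otherwise there are a viable $\mathcal S$, an order $\hat y$ and a distribution $P$ with
$$v_P(\hat y,\mathcal S)>z(\mathcal S)v_P(y,\mathcal N)\ge x(\mathcal S).$$
By (1), this gives $U(\mathcal S)\le C_P(\hat y,\mathcal S)<W\sigma_{\mathcal S}^2/\sigma_{\mathcal N}^2$. ∎

### B.2. Proof of Lemma 4

Write $\sigma=\sigma_{\mathcal S}$. Let $Z=(\tilde d(\mathcal S)-\mu(\mathcal S))/\sigma$ under $P$, and let $Z_0$ be the same variable under full independence. By (2), it suffices to prove
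$$\big|\mathbb E|Z-t|-\mathbb E|G-t|\big|\le K(1/k+1/\sigma)\qquad(t\in\mathbb R).$$

For independent centered variables $X_i$ of total variance $\sigma^2$, the Wasserstein-1 distance between $\sum_i X_i/\sigma$ and $G$ is at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$ [6]. For $Z_0$ this is at most $b/\sigma$. It remains to show that $\big|\mathbb E|Z-t|-\mathbb E|Z_0-t|\big|\le K/k$. We may assume $k<|\mathcal S|$, since otherwise the two distributions agree.

**Step 1: Characteristic functions.** Let $r$ be the largest even integer at most $k$, and put $\omega=\sqrt r/(2b)$. Let $\varphi$ and $\varphi_0$ be the characteristic functions of $Z$ and $Z_0$. Hoeffding's lemma and $|\mathcal S|\le\sigma^2$ give
$$\lambda^r\,\mathbb EZ_0^r/r!\le\mathbb E\cosh(\lambda Z_0)\le e^{\lambda^2b^2/8}.$$
With $\lambda=2\sqrt r/b$, we obtain $\mathbb EZ_0^r/r!\le(b/\sqrt r)^r$. The first $r$ moments of $Z$ and $Z_0$ agree, so Taylor's theorem yields
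$$|\varphi(s)-\varphi_0(s)|\le2\big(|s|/(2\omega)\big)^r\le2^{1-r}(s/\omega)^2\qquad(|s|\le\omega).\tag{5}$$

**Step 2: Concentration.** We have $\omega\le\sigma/(2b)$, and $\cos u\le1-u^2/3$ for $|u|\le1$. Applying this to the difference of two independent copies of $\tilde d_i$ gives
$$|\mathbb Ee^{\mathrm is\tilde d_i/\sigma}|^2\le1-\frac{2s^2\sigma_i^2}{3\sigma^2}\qquad(|s|\le\omega).$$
Hence $|\varphi_0(s)|\le e^{-s^2/3}$ on $[-\omega,\omega]$. By (5), both $|\varphi|$ and $|\varphi_0|$ have integral at most $K$ over this interval.

Esseen's concentration inequality [14, Chapter 1] states that a variable with characteristic function $\varphi$ lies in any interval of length $1/\omega$ with probability at most an absolute constant times $\omega^{-1}\int_{-\omega}^{\omega}|\varphi|$. For both $Z$ and $Z_0$, this probability is thus at most $K/\omega$.

**Step 3: Smoothing.** Let $V$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It is symmetric, it has finite variance, and its characteristic function vanishes outside $[-1,1]$. The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos sx)s^{-2}\,ds$ and (5) give
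$$\big|\mathbb E|Z-t+V/\omega|-\mathbb E|Z_0-t+V/\omega|\big|\le\frac{2^{2-r}}{\pi\omega}\le\frac Kk.$$

The smoothing error is
$$\psi(x)=\mathbb E|x+V/\omega|-|x|=\mathbb E(|V|/\omega-|x|)^+.$$
It is nonincreasing in $|x|$, and $\sum_{j\ge0}\psi(j/\omega)\le(\mathbb E|V|+\mathbb EV^2/2)/\omega$. Split the line into intervals of length $1/\omega$ starting at $t$. Step 2 then gives $\mathbb E\psi(Z-t)\le K/\omega^2\le K/k$, and the same bound holds for $Z_0$. ∎

### B.3. Proof of Theorem 1

If $\sigma_{\mathcal N}\le pb/\gamma$, then $N\le(pb/\gamma)^2$ and all three claims follow from $L\ge1$. Otherwise, take $\mathcal S$ from Lemma 3, so that
$$\frac{U(\mathcal S)}{\sigma_{\mathcal S}^2}\le\frac W{\sigma_{\mathcal N}^2}\le\frac p{\sigma_{\mathcal N}}.\tag{6}$$
Let $X=\tilde d(\mathcal S)-\mu(\mathcal S)$.

(a) For every $t$ and $P$,
$$\sigma_{\mathcal S}^2=\mathbb E[X(X-t)]\le b|\mathcal S|\,\mathbb E|X-t|.$$
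Thus $U(\mathcal S)\ge\gamma\sigma_{\mathcal S}^2/(b|\mathcal S|)$. Now (6) gives $|\mathcal S|\ge\gamma\sigma_{\mathcal N}/(pb)\ge\gamma\sqrt N/(pb)$.

(b) Four-wise independence gives $\mathbb EX^4\le3\sigma_{\mathcal S}^4+b^2\sigma_{\mathcal S}^2\le(3+b^2)\sigma_{\mathcal S}^4$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sigma_{\mathcal S}}{\sqrt{3+b^2}}.\tag{7}$$
Also, $\mathbb E|X|\le\mathbb E|X-t|+|t|\le2\,\mathbb E|X-t|$. Hence $U(\mathcal S)\ge\sigma_{\mathcal S}/K$. By (6), $\sigma_{\mathcal S}\ge\sigma_{\mathcal N}/K$, and so $|\mathcal S|\ge N/K$.

(c) Let $\kappa=\min_t\mathbb E\,\ell(G-t)>0$. By Lemma 4 and the bound $\sigma_{\mathcal S}\ge\sqrt N/K$,
$$U(\mathcal S)/\sigma_{\mathcal S}\ge\kappa-\eta,\qquad W/\sigma_{\mathcal N}\le\kappa+\eta,\qquad\text{where }\eta=K(1/k+1/\sqrt N).$$
Then (6) gives $\sigma_{\mathcal S}/\sigma_{\mathcal N}\ge(\kappa-\eta)/(\kappa+\eta)\ge1-2\eta/\kappa$. Therefore
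$$N-|\mathcal S|\le\sigma_{\mathcal N}^2-\sigma_{\mathcal S}^2\le2\sigma_{\mathcal N}(\sigma_{\mathcal N}-\sigma_{\mathcal S})\le4b^2N\eta/\kappa.\qquad∎$$

## Appendix C: Proofs for Results Related to Non-Existence

### C.1. Construction of Demand Distributions

A *sign* is a uniform variable on $\{-1,1\}$. Let $R_n$ be the sum of $n$ independent signs, and let $\mathbb L_n=\{-n,-n+2,\dots,n\}$. Symmetry, the first inequality in (7) and $\mathbb ER_n^4\le3n^2$ give
$$\mathbb E|R_n-t|\ge\mathbb E|R_n|\ge\sqrt{n/3}\qquad(t\in\mathbb R).\tag{8}$$

**Lemma 5.** *(a) If $A\in\mathbb L_n$ has the same first $k$ moments as $R_n$, then it is distributed as a sum of $n$ signs that are $k$-wise independent.*

*(b) Suppose that $(A,B)\in\mathbb L_n\times\mathbb L_m$ satisfies*
$$\mathbb EA=\mathbb EB=\mathbb EAB=0,\qquad\mathbb EA^2=n,\qquad\mathbb EB^2=m.$$
*Then $A$ and $B$ can be realized as the sums of the first $n$ and last $m$ of $n+m$ pairwise independent signs. If $(A,B)$ and $(-A,-B)$ have the same distribution, the signs can be taken three-wise independent.*

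*Proof.* Given the sums, arrange the values $\pm1$ uniformly and independently within each block. It suffices to check that products of the required number of distinct coordinates have mean zero.

Within a block, the conditional mean of a product of $j$ coordinates is a normalized elementary symmetric polynomial. By Newton's identities, it is a polynomial of degree at most $j$ in the block sum. Applied to $R_n$, the procedure produces independent signs. This proves (a).

In (b), a product of two coordinates from different blocks has mean $\mathbb EAB/(nm)=0$. Under the symmetry assumption, all products of three coordinates also have mean zero. ∎

In Example 1, centered demands are signs and $\ell(x)=|x|$. We have $\mathcal O_1=[-1,1]$. By (4) and induction, every $\mathcal O_n$ is convex and symmetric, since reversing all signs preserves $\mathcal P_k$. Hence $n$ is viable if and only if $0\in\mathcal O_n$.

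Say that $n$ *displaces* $n+m$ if some distribution in $\mathcal P_k$ has block sums $A,B$ with
$$\mathbb E|A+B|-\mathbb E|A|>\frac mn\,\mathbb E|A|.\tag{9}$$
By (4), a size displaced by a viable size is not viable.

**Lemma 6.** *Let $k\in\{2,3\}$ and $n\ge4$. Put $g=n-1$ for even $n$ and $g=(n-1)/2$ for odd $n$. Then $n$ displaces $n+m$ in each of the following cases:*

*(i) $m=1$;*

*(ii) $g\ge3$ and $2\le m\le g^2-2$;*

*(iii) $n=4$ and $2\le m\le10$.*

*Proof.* We first claim that for $m\ge2$ and $1\le s\le m^2$, there is a nonnegative variable $\beta\in\mathbb L_m$ with
$$\mathbb E\beta^2=s,\qquad\mathbb E\beta\ge\sqrt{s-1}.\tag{10}$$
Indeed, mix two nonnegative points $a-1,a+1\in\mathbb L_m$ that bracket $\sqrt s$ so that $\mathbb E\beta^2=s$. Since $(\beta-a)^2=1$, we get $\mathbb E\beta=(s-1+a^2)/(2a)\ge\sqrt{s-1}$.

In cases (i) and (ii), we can choose $\beta$ with $\mathbb E\beta^2=m$ and $\mathbb E\beta>m/g$. In case (i), take $\beta=1$. In case (ii), use (10) with $s=m$. The concave function $g^2(m-1)-m^2$ equals $g^2-4>0$ at both $m=2$ and $m=g^2-2$, so $\sqrt{m-1}>m/g$.

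*Even $n$.* Let $A=0$ with probability $1-1/n$, and let $A=\pm n$ with probability $1/(2n)$ each. Independently, let $B$ be $\beta$ multiplied by an independent sign. Lemma 5(b) applies and $\mathbb E|A|=1$. Using Jensen's inequality on the event $A\ne0$, we obtain
$$\mathbb E|A+B|-\mathbb E|A|\ge(1-1/n)\,\mathbb E\beta>m/n.$$

*Odd $n$.* Take an independent sign $\xi$. Independently of $\xi$ and $\beta$, set
$$(A,B)=\begin{cases}\xi\,(1,\beta)&\text{with probability }n/(n+1),\\ \xi\,(n,-\beta)&\text{with probability }1/(n+1).\end{cases}$$
Then $\mathbb EA^2=n$ and $\mathbb EAB=0$, so Lemma 5(b) applies. We have $\mathbb E|A|=2n/(n+1)$ and
$$\mathbb E|A+B|-\mathbb E|A|\ge\frac{n-1}{n+1}\,\mathbb E\beta>\frac{2m}{n+1}=\frac mn\,\mathbb E|A|.$$

*Case (iii).* Take $A$ as for even $n$, and let $q\in\{0,1\}$ be the parity of $m$. On $A\ne0$, put $|B|=q$. On $A=0$, draw $|B|$ from (10) with $s=(4m-q)/3$. Give $B$ an independent sign. Then $\mathbb EB^2=m$, Lemma 5(b) applies, and
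$$\mathbb E|A+B|-\mathbb E|A|\ge\tfrac34\sqrt{4(m-1)/3}>m/4,$$
because $12(m-1)>m^2$ for $2\le m\le10$.

All these distributions are symmetric, so they also serve for $k=3$. ∎

**Lemma 7.** *Fix $k\ge2$ and $\theta>0$. There is $\eta>0$ such that the following statements hold for all sufficiently large $n$.*

*(a) Some sum $A$ of $n$ $k$-wise independent signs has $\mathbb P(|A|\le1)\ge1/(2\sqrt k)$.*

*(b) For every $s\in\mathbb L_n$ with $|s|\le\theta\sqrt n$, some such sum has $\mathbb P(A=s)\ge\eta$.*

*Proof.* Let $r$ be the odd member of $\{k+1,k+2\}$. Let $x_1,\dots,x_r$ be the zeros of the monic Hermite polynomial $\mathrm{He}_r$ for the standard normal weight, and let $\Lambda_j$ be their Lagrange polynomials. The Gauss–Hermite weights [10] are
$$w_j=\mathbb E\Lambda_j(G)=\frac{r!}{r^2\,\mathrm{He}_{r-1}(x_j)^2}>0.$$
One node is $0$, with weight $\frac23\cdot\frac45\cdots\frac{r-1}r$. The square of this product is at least $\frac12\cdot\frac23\cdots\frac{r-1}r=1/r$. The weight therefore exceeds $1/(2\sqrt k)$.

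For large $n$, choose distinct $a_j\in\mathbb L_n$ with $|a_j-x_j\sqrt n|\le1$. Let $\Lambda_{j,n}$ be the Lagrange polynomials of the nodes $a_j/\sqrt n$. Place mass $\eta$ at $s$, and add at each $a_j$ the mass
$$\mathbb E\Lambda_{j,n}(R_n/\sqrt n)-\eta\,\Lambda_{j,n}(s/\sqrt n).$$
By interpolation, this signed measure has the same moments of orders $0,\dots,r-1$ as $R_n$.

The coefficients of $\Lambda_{j,n}$ converge to those of $\Lambda_j$, and the moments of $R_n/\sqrt n$ converge to those of $G$. The first term thus tends to $w_j$, while $\Lambda_{j,n}(s/\sqrt n)$ is bounded uniformly in $s$ and large $n$. For a small fixed $\eta>0$, all masses are positive, and Lemma 5(a) gives (b). The same construction with $\eta=0$ gives (a). ∎

### C.2. Proof of Theorem 2

**Part (a).** Size two is viable because $\mathbb E|A_2|/2\le1\le\mathbb E|A_1-t|$ for all $t$. For a larger size, make the first two signs opposite and the others independent. Then $A=0$ and $\mathbb E|B|>0$, so (9) holds with $n=2$.

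**Part (c).** For $n\ge6$, Lemma 6 applies with $g\ge3$. For both parities, $n+g^2-2\ge(n+1)^2/4-2$.

**Part (d).** Take $A$ from Lemma 7(a), and let $B$ be an independent copy of $R_m$, where $12\le m<n/(48k)$. The difference $\mathbb E|x+B|-|x|$ is nonnegative for all $x$. For $|x|\le1$, it is at least $\sqrt{m/3}-1\ge\sqrt{m/12}$ by (8). Hence
$$\mathbb E|A+B|-\mathbb E|A|\ge\sqrt{\frac m{48k}}>\frac m{\sqrt n}\ge\frac mn\,\mathbb E|A|.$$

**Part (b).** For viable $n$, define
$$u(n)=\inf\{\mathbb E_P|A_n-t|/n:\ t\in\mathcal O_n,\ P\in\mathcal P_2\}.$$
By (4), size $N$ is viable if $\sup_P\mathbb E_P|A_N|/N\le u(n)$ for every viable $n<N$.

*Step 1: Three inequalities.* Since $n=\mathbb E[A_n(A_n-t)]\le n\,\mathbb E|A_n-t|$, we have
$$u(n)\ge1/n.\tag{11}$$
For odd $n$, take expectations in $(|A_n|-1)(n-|A_n|)\ge0$ to obtain
$$\mathbb E|A_n|/n\ge2/(n+1).\tag{12}$$
If $N=h^2-1$ with $h$ even, then $A_N$ is odd and $(|A_N|-h)^2\ge1$. Taking expectations gives
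$$\mathbb E|A_N|/N\le1/h.\tag{13}$$

*Step 2: Sizes up to 15.* Size two is viable as in (a). Size three is viable by (11) and (13) with $h=2$.

The pairwise independent distributions of three signs have mass functions $(1+\theta\xi_1\xi_2\xi_3)/8$ with $|\theta|\le1$. Fix $t\in\mathcal O_3$, and let $f(\theta)$ be the corresponding value of $\mathbb E|A_3-t|$. Condition (4) with $n=2$ and $\hat t=0$ gives $f\le3/2$. On the other hand, $f(\theta)+f(-\theta)=2\,\mathbb E|R_3-t|\ge3$. Thus $f\equiv3/2$ and $u(3)=1/2$.

Since $\mathbb E|A_4|/4\le1/2$, size four is viable. By Lemma 6, it displaces $5,\dots,14$. All viable sizes below $15$ therefore have $u(n)\ge1/4$, and $15$ is viable by (13) with $h=4$.

*Step 3: Uniqueness of the offset.* Let $N=h^2-1$. Suppose that $n$ is viable, and that either $(n,h)=(4,4)$, or $n=2h-1$ with $h\ge8$ even. We claim that $\mathcal O_N\subseteq\{0\}$.

We specify the distribution of $(A,X)$, where $X=A+B$. For $(n,h)=(4,4)$, use

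| $(A,X)$ | $(4,5)$ | $(0,5)$ | $(-4,-3)$ | $(0,-3)$ |
|---|---|---|---|---|
| Probability | $1/8$ | $1/4$ | $1/8$ | $1/2$ |

For $n=2h-1$, put $\alpha=\frac1{4(h-1)}$ and $\alpha'=\frac{h-2}{4h(h-1)}$, and use

| $(A,X)$ | $(n,h+1)$ | $(1,h+1)$ | $(-n,1-h)$ | $(-1,1-h)$ |
|---|---|---|---|---|
| Probability | $\alpha$ | $\frac{h-1}{2h}-\alpha$ | $\alpha'$ | $\frac{h+1}{2h}-\alpha'$ |

In the second table, $\alpha+\alpha'=1/(2h)$ and $\mathbb EA^+=\mathbb E(-A)^+=n/(2h)$. In both tables, $B=X-A\in\mathbb L_{N-n}$ and
$$\mathbb EA=\mathbb EX=0,\qquad\mathbb EA^2=\mathbb EAX=n,\qquad\mathbb EX^2=N.$$
Lemma 5(b) therefore applies. Both tables also give
$$\mathbb E|A|=n/h,\qquad\mathbb E|X|=N/h,\qquad\mathbb E\operatorname{sign}X=-1/h.$$
For $t>0$, it follows that
$$\frac{\mathbb E|X-t|}N\ge\frac{\mathbb E[(X-t)\operatorname{sign}X]}N=\frac{N+t}{Nh}>\frac{\mathbb E|A|}n.$$
Since $0\in\mathcal O_n$, condition (4) excludes $t$ from $\mathcal O_N$. Symmetry excludes negative $t$. This proves the claim, and in particular $\mathcal O_{15}=\{0\}$.

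*Step 4: Induction.* Put $n_j=2^{2^j+2}-1$. Suppose that the viable sizes up to $n_j$ are as stated, and that $\mathcal O_{n_i}=\{0\}$ for $i\le j$. Steps 2 and 3 establish this for $j=1$.

Let $h=(n_j+1)/2$, so that $n_{j+1}=h^2-1$. By part (c), no size strictly between $n_j$ and $n_{j+1}$ is viable. By (11) for $n\le4$ and (12) for $n=n_1,\dots,n_j$, every viable $n<n_{j+1}$ has $u(n)\ge1/h$. Hence $n_{j+1}$ is viable by (13), and Step 3 gives $\mathcal O_{n_{j+1}}=\{0\}$.

*Step 5: The core.* The averaging and reflection arguments also apply when all threats are allowed. A nonempty core therefore contains the decision with equal shares and offset zero. For $N\ge5$, Lemma 6(i) rules out this decision.

For $N=4$, let $A_3$ equal $1$ or $-3$ with probabilities $3/4$ and $1/4$, and let the fourth sign be independent. This is admissible by Lemma 5. Then $\mathbb E|A_3-1|/3=1/3<3/8=\mathbb E|A_4|/4$, so the first three retailers break away. ∎

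### C.3. Proof of Corollary 1

By Theorem 1(a), every interval $[\sqrt N/6,N]$ contains a viable size. There are thus infinitely many viable sizes, and $\Omega(\log\log M)$ of them are at most $M$.

(a) For viable $n\ge6$, put $N=\lfloor(n+1)^2/4\rfloor-2\ge n^2/4$. Theorem 2(c) gives $L(N)=n\le2\sqrt N$. The next viable size $n'$ satisfies $n'/4\ge(n/4)^2$, which gives the upper bound on the count.

(b) For large viable $n$, put $N=\lceil n+n/(48k)\rceil-1$. Theorem 2(d) gives $L(N)\le n+11$, and shows that $[n,N]$ contains at most twelve viable sizes. These facts give both upper bounds.

Theorem 1(c) gives the lower bound on the limit inferior. Together, Theorem 1(b) and (c) imply that $[e^{-K/k}N,N]$ contains a viable size for all large $N$. This gives the lower bound on the count. ∎

### C.4. Proof of Corollary 2

The partition into singletons gives $\Gamma\le KN$. For $k\ge2$, repeatedly remove a largest viable coalition from the remaining population. By Lemma 1, each part $\mathcal S_j$ has a self-enforcing order with worst-case cost at most $K\sqrt{|\mathcal S_j|}$.

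By Theorem 1(a), each removal lowers the square root of the remaining population size by at least $\gamma/(2pb)$. There are therefore at most $K\sqrt N$ parts, and the Cauchy–Schwarz inequality gives $\Gamma\le KN^{3/4}$. For $k\ge4$, the remaining population shrinks geometrically by Theorem 1(b), so $\Gamma\le K\sqrt N$.

In Example 1, inequality (8) shows that a part of size $n$ costs at least $\sqrt{n/3}\ge n/\sqrt{3L(N)}$. Hence $\Gamma\ge N/\sqrt{3L(N)}$. Now apply Theorem 2(a), Corollary 1(a) and $L(N)\le N$, respectively. ∎

### C.5. Proof of Theorem 3

In this proof, constants may also depend on $k$ and the demand distribution. For each viable $n$, use Lemma 1 to fix $t_n\in\mathcal O_n$ with $|t_n|\le K\sqrt n$. We show that nearby viable sizes must have well-separated offsets.

**Step 1: Concentrating demand near $t_n$.** We claim that there is $\eta>0$ such that, for every large viable $n$, some $k$-wise independent distribution has centered total demand $A$ with
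$$\mathbb P(|A-t_n|\le b)\ge\eta.\tag{14}$$

Let $a_0-w$ and $a_0+w$ be two atoms, where $0<w\le b$. For some $\lambda\in(0,1)$, the demand distribution is a mixture of the uniform distribution on these atoms, with weight $\lambda$, and a remainder distribution. Put each retailer in a set $I$ independently with probability $\lambda$. Draw the demands outside $I$ independently from the remainder. For $i\in I$, let the demand be $a_0+w\xi_i$, with signs $\xi_i$ to be specified.

Then $A=H+w\sum_{i\in I}\xi_i$, where $H$ is a sum of $n$ independent centered variables bounded by $b$. By Chebyshev's inequality, for large $n$ the event
$$|I|\ge\lambda n/2,\qquad|H|\le2b\sqrt n$$
has probability at least $1/2$. On this event, choose $s\in\mathbb L_{|I|}$ with $|H+ws-t_n|\le w$. We have $|s|\le\theta\sqrt{|I|}$ for a constant $\theta$, so we can draw the signs from Lemma 7(b). Outside the event, use independent signs.

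Conditionally on $I$ and the other demands, the signs are always $k$-wise independent. Any $k$ demands therefore have the same joint distribution as with fully independent signs, namely the product distribution. This proves (14).

**Step 2: Comparing two viable sizes.** Let $n$ and $n+m$ be viable, with $n$ large and $1\le m\le n$. Take $A$ from Step 1, and let $B$ be the centered sum of $m$ further independent demands. Put
$$f(t)=\mathbb E\,\ell(A-t),\qquad\Delta=t_{n+m}-t_n,\qquad\rho=m/\sqrt n.$$
Since $f(t_n)\le K\sqrt n$, Jensen's inequality and (4) give
$$f(t_{n+m})\le\mathbb E\,\ell(A+B-t_{n+m})\le f(t_n)+K\rho.\tag{15}$$

The difference $\mathbb E|x+B|-|x|$ is always nonnegative, and is at least $\mathbb E|B|-2b$ for $|x|\le b$. By (2) and (14),
$$\mathbb E\,\ell(A+B-t_n)-f(t_n)\ge\tfrac{p\eta}2\big(\mathbb E|B|-2b\big).$$
Combine this with (7), (15) and the Lipschitz property of $\ell$. For some constant $a>0$, we obtain
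$$|\Delta|\ge2a\sqrt m-K(1+\rho).\tag{16}$$

Next we determine the direction of this change. Put $\tau=(p-c)/p$. The right derivative of $f$ is $p(\mathbb P(A\le t)-\tau)$.

- Call $n$ *descending* if $\mathbb P(A\le t_n+b)\ge\tau+\eta/2$. Then $f$ has slope at least $p\eta/2$ to the right of $t_n+b$. Since $f$ is $p$-Lipschitz, (15) gives $\Delta\le K(1+\rho)$.
- Otherwise call $n$ *ascending*. By (14), $\mathbb P(A<t_n-b)\le\tau-\eta/2$. Then $f$ has slope at most $-p\eta/2$ to the left of $t_n-b$, and (15) gives $-\Delta\le K(1+\rho)$.

The type of $n$ does not depend on $m$. If $m\le\varepsilon n$, then $\rho\le\sqrt{\varepsilon m}$. For a sufficiently small fixed $\varepsilon\in(0,1]$ and all $m\le\varepsilon n$, these bounds and (16) imply
$$a\sqrt m-K\le\begin{cases}t_n-t_{n+m}&\text{if }n\text{ is descending},\\ t_{n+m}-t_n&\text{if }n\text{ is ascending}.\end{cases}\tag{17}$$

**Step 3: Counting.** Inequality (17) applies to any two viable sizes in $J=[x,(1+\varepsilon)x]$. Choose an integer $m_0$ with $a\sqrt{m_0}-K\ge1$. Viable sizes in $J$ that are congruent modulo $m_0$ have offsets at least one apart. All offsets lie in an interval of length $K\sqrt x$, so $J$ contains at most $K\sqrt x$ viable sizes. A bounded number of such intervals covers $[x,2x]$, which proves (a).

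**Step 4: A long gap.** Let $J'$ be a subinterval of $J$, and let $n_1<\dots<n_q$ be the viable sizes of one type in $J'$. Sum (17) over consecutive pairs. The offsets telescope and $q\le K\sqrt x$, so
$$\sum_{l<q}\sqrt{n_{l+1}-n_l}\le K\sqrt x.$$
These sizes cut $J'$ into pieces of lengths $\lambda_0,\dots,\lambda_q$. Including the end pieces, we still have $\sum_l\sqrt{\lambda_l}\le K\sqrt x$. Therefore
$$|J'|\le\sqrt{\max_l\lambda_l}\;\sum_l\sqrt{\lambda_l},\qquad\text{and so}\qquad\max_l\lambda_l\ge\frac{|J'|^2}{K^2x}.$$

Apply this first to $J$ and the descending sizes. Then apply it to the interior of the longest piece and the ascending sizes. The result is an open interval of length at least $\varepsilon^4x/K^6$ with no viable size, which proves (b). ∎
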